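\documentclass[a4paper,11pt,fleqn]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dive}{div}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\M}{\mathsf{R}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Cs}{\mathsf{C}}
\newcommand{\as}{\mathsf{a}}
\newcommand{\es}{\mathsf{e}}
\newcommand{\rs}{\mathsf{r}}
\newcommand{\us}{\mathsf{u}}
\newcommand{\vs}{\mathsf{v}}
\newcommand{\ws}{\mathsf{w}}
\newcommand{\ys}{\mathsf{y}}
\newcommand{\zs}{\mathsf{z}}
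\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\scalarp}[1]{\langle#1\rangle}
\newcommand{\abs}[1]{\lvert#1\rvert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{\sffamily Smoothed Convergence of Batch Greenkhorn\\ for Regularized Multimarginal Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kostic, Salzo and Pontil proved that the batch Greenkhorn algorithm, which includes Sinkhorn, Greenkhorn and greedy MultiSinkhorn, converges linearly. The distance of their contraction factor from one is exponentially small in the ratio $\norm{\Cs}_\infty/\eta$ between cost and regularization. We show that this exponential is due to a small set of marginals. Suppose that the $N$ entries of the marginals carry independent relative noise of size $\sigma\le1$. Then, for any cost, any number of marginals and any batch sizes, the exponential can be replaced by $O(1+N\norm{\Cs}_\infty/(\eta\sigma p))$ with probability $1-p$. For Sinkhorn's algorithm this is optimal up to a logarithm that does not depend on $\eta$. We also improve the rate that holds for all marginals, and make it explicit in all cases. Finally, for almost all marginals, after $O(\norm{\Cs}_\infty/\eta)$ iterations the error decays at a rate that depends neither on the cost nor on $\eta$.
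\end{abstract}

\section{Introduction}

Multimarginal optimal transport looks for the cheapest joint distribution with $m$ prescribed marginals. In the discrete case it is a linear program with a cost tensor $\Cs$. In computations one usually adds an entropy term of weight $\eta>0$. The resulting regularized multimarginal optimal transport (RMOT) problem can be solved by repeatedly rescaling slices of the tensor $\exp(-\Cs/\eta)$ \cite{BCCNP}. The batch Greenkhorn algorithm of Kostic, Salzo and Pontil \cite{KSP} rescales a greedily chosen batch of slices at each step. Its special cases include Sinkhorn's algorithm, Greenkhorn \cite{AWR} and greedy MultiSinkhorn \cite{LHCJ}.

For a general cost there are two kinds of bounds on the number of iterations that these methods need to reach accuracy $\varepsilon$. The first kind is logarithmic in $1/\varepsilon$ but exponential in $\norm{\Cs}_\infty/\eta$. The second is polynomial in $\norm{\Cs}_\infty/\eta$ but also in $1/\varepsilon$. We prove that, for every cost and most marginals, the unmodified algorithm obeys a bound that is both logarithmic in $1/\varepsilon$ and nearly linear in $\norm{\Cs}_\infty/\eta$.

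\paragraph{Related work.}
The main theorem of \cite{KSP} (Theorem~4.1 there) bounds the Kullback--Leibler (KL) error of batch Greenkhorn by a geometric sequence of ratio
\begin{equation}\label{eq:old}
1-\frac{e^{-(2\norm{\Cs}_\infty/\eta+3M_1)}}{b_\tau-1}.
\end{equation}
Here $b_\tau$ is the number of batches needed to cover all marginals, and $M_1$ is a bound on the dual iterates. The exponent is made explicit in two cases: it is $20\norm{\Cs}_\infty/\eta$ for $m=2$, and $(12m-7)\norm{\Cs}_\infty/\eta$ for full batches. The remaining cases are left open. The rates of Franklin and Lorenz \cite{FL} for $m=2$, and of Carlier \cite{Car} for cyclic multimarginal Sinkhorn, also depend exponentially on $\norm{\Cs}_\infty/\eta$. Bounds of the second kind are found in \cite{AWR,DGK,GN,KSP,LHCJ,LYW}.

Better linear rates are known for two marginals under structural assumptions. Chizat, Delalande and Va\v{s}kevi\v{c}ius \cite{CDV} obtain rates polynomial in $\eta$ when the cost is semiconcave and one marginal has a regular density on $\R^d$; see also \cite{CCGT}. He \cite{He} removes the dependence on $\norm{\Cs}_\infty/\eta$ when a sufficient share of each row and column of $\Cs/\eta$ is bounded by a constant. Rates in terms of spectral or connectivity properties of the instance are given in \cite{GQYU,QGGU}. For arbitrary discrete data with $m=2$, Wang \cite{Wan} shows that $O(1/\eta)$ Sinkhorn iterations give marginal error $\widetilde O(\sqrt\eta)$, with constants that depend on the instance. In \cite{CCLPR} a logarithmic dependence on the accuracy is obtained by changing $\eta$ during the run. We know of no earlier smoothed analysis, in the sense of Spielman and Teng \cite{ST}, of these algorithms with respect to the marginals.

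\paragraph{Contribution.}
Sec.~\ref{sec:rmot} treats the optimal value of RMOT as a function of the marginals, and Sec.~\ref{sec:alg} reduces the rate of the algorithm to a stability constant of this function. Sec.~\ref{sec:conv} contains the results. Let $N$ be the total number of entries of the marginals, and let $\omega=(\max\Cs-\min\Cs)/\eta$.
\begin{itemize}
\item The quantity $e^{2\norm{\Cs}_\infty/\eta+3M_1}$ in \eqref{eq:old} can always be replaced by $e^\omega$. If the marginals carry relative noise of size $\sigma$, then with probability $1-p$ it can be replaced by $14+8\omega+12N\omega/(\sigma p)$ (Theorem~\ref{thm:main}). The latter bound is our main result.
\item The expected number of iterations is polynomial in $N$, $\omega$, $1/\sigma$ and $\log(1/\varepsilon)$ (Theorem~\ref{thm:iter}).
\item For Sinkhorn's algorithm, the order $N\omega/(\sigma p)$ is optimal up to a factor $\log(N/(\sigma p))$ (Theorem~\ref{thm:lower}).
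\item For marginals outside finitely many hyperplanes, $O(\norm{\Cs}_\infty/\eta+\log(1/\varepsilon))$ iterations suffice, uniformly in $\Cs$ and $\eta$ (Theorem~\ref{thm:generic}). For $m=2$ and noisy marginals, such a bound holds with high probability with a polynomial constant (Theorem~\ref{thm:bi}).
\end{itemize}
The main tool is an entropic version of the Alexandrov--Bakelman--Pucci (ABP) method of sliding paraboloids, in the form used by Cabr\'e \cite{Cab} and Savin \cite{Sav} for elliptic equations. It gives a global and quantitative instance of the principle that generic optimization problems have quadratic growth; see for example \cite{DIL}. We also use three known ideas: the Bregman divergence of the value function \cite{Leg}, the passage from KL stability to linear convergence \cite{CCGT}, and the perturbation argument of Holley and Stroock \cite{HS}.

\paragraph{Notation.}
Let $m\ge2$, $n_1,\dots,n_m\ge2$, $N=\sum_kn_k$ and $[n]=\{1,\dots,n\}$. Tensors are indexed by $j\in\Jc=[n_1]\times\dots\times[n_m]$, and we write $j=(j_{-k},j_k)$ to single out the $k$-th index. A vector $\us\in\R^N$ consists of blocks $\us_k\in\R^{n_k}$. Its entries are written $u_{k,i}$, or $u_x$ with $x=(k,i)$. The tensor $\oplus\us$ has entries $\sum_ku_{k,j_k}=\scalarp{\us,\es_j}$, where $\es_j\in\{0,1\}^N$ has its ones at the positions $(k,j_k)$. With $\osc=\max-\min$, we have $\osc(\oplus\us)=\sum_k\osc(\us_k)$. The $k$-th marginal of a tensor $\pi$ is $\M_k(\pi)$, and $\M(\pi)=\sum_j\pi_j\es_j$ collects all marginals. We set
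\begin{align*}
\Ac&=\big\{\rs\in\R^N \,\big\vert\, r_x>0\text{ for all }x,\ \textstyle\sum_ir_{k,i}=1\text{ for all }k\big\},\\
\Tc&=\big\{\ys\in\R^N \,\big\vert\, \textstyle\sum_iy_{k,i}=0\text{ for all }k\big\}.
\end{align*}
For vectors or tensors, $\KL(f,g)=\sum_i(f_i\log(f_i/g_i)-f_i+g_i)$. In particular $\KL(\as,\rs)=\sum_k\KL(\as_k,\rs_k)$. For a smooth function $f$ on $\Ac$, convex or not, $D_f(\rs,\as)=f(\rs)-f(\as)-df(\as)[\rs-\as]$. The product $\odot$, quotients, $\exp$ and $\log$ act entrywise. The Lebesgue measure of a set $E$ is $\abs{E}$.

\section{Entropic RMOT as a function of the marginals}\label{sec:rmot}

Fix a cost tensor $\Cs\ge0$ and $\eta>0$, and set
\begin{equation*}
\xi=\exp(-\Cs/\eta),\qquad \omega=\osc(\Cs)/\eta\le\norm{\Cs}_\infty/\eta .
\end{equation*}
For $\as\in\Ac$ let $\Pi(\as)=\{\pi\ge0\,\vert\,\M(\pi)=\as\}$. The RMOT problem is to find
\begin{equation}\label{eq:rmot}
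\pi^\star=\argmin_{\pi\in\Pi(\as)}\ \scalarp{\Cs,\pi}+\eta\sum_j\pi_j(\log\pi_j-1)=\argmin_{\pi\in\Pi(\as)}\KL(\pi,\xi).
\end{equation}
A tensor of the form $\xi\odot\exp(\oplus\vs)$ is called a \emph{scaling}. The scalings of total mass one form a finite exponential family with log-partition function $\Lambda(\vs)=\log\sum_j\xi_je^{\scalarp{\vs,\es_j}}$. This family is minimal when $\vs$ is restricted to $\Tc$, so the following is standard \cite[Chapter~3]{WJ}.

\begin{fact}\label{fact:exp}
The map $\nabla\Lambda$ is a smooth diffeomorphism from $\Tc$ onto $\Ac$. Let $\rs\mapsto\vs(\rs)$ be its inverse. Then $\pi[\rs]=\xi\odot\exp(\oplus\vs(\rs)-\Lambda(\vs(\rs)))$ is the only scaling with marginals $\rs$, and $\pi^\star=\pi[\as]$. The conjugate function
\begin{equation*}
\Psi(\rs)=\scalarp{\vs(\rs),\rs}-\Lambda(\vs(\rs))=\sum_j\pi_j[\rs]\log(\pi_j[\rs]/\xi_j)
\end{equation*}
is smooth and convex on $\Ac$, and $d\Psi(\rs)[\ys]=\scalarp{\vs(\rs),\ys}$ for $\ys\in\Tc$. Its Hessian is the inverse of the covariance of $\es_j$ under $\pi[\rs]$, that is,
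\begin{equation}\label{eq:hess}
Q_\rs(\ys):=d^2\Psi(\rs)[\ys,\ys]=\sup_{\us\in\R^N}\big\{2\scalarp{\us,\ys}-\Var_{\pi[\rs]}(\oplus\us)\big\}.
\end{equation}
\end{fact}

We separate the entropy of the marginals from $\Psi$ by writing
\begin{equation*}
\Psi=\Ent+F,\qquad \Ent(\rs)=\sum_xr_x\log r_x .
\end{equation*}
The polynomial bound in our main theorem uses only the following three properties of $F$, which are proved in Appendix~\ref{app:basic}. The third is the usual oscillation bound for Schr\"odinger potentials; compare \cite{Car,DG}.

\begin{lemma}\label{lem:F}
Let $\rs,\as\in\Ac$.
\begin{enumerate}[label={\rm(\roman*)}]
\item\label{F1} $D_\Psi(\rs,\as)=\KL(\rs,\as)+D_F(\rs,\as)=\KL(\pi[\rs],\pi[\as])\ge0$.
\item\label{F2} If $\rs$ and $\as$ differ in only one block, then $D_F(\rs,\as)\ge0$.
\item\label{F3} There is a smooth map $\ws\colon\Ac\to[0,\omega]^N$ such that $dF(\rs)[\ys]=\scalarp{\ws(\rs),\ys}$ for all $\rs\in\Ac$ and $\ys\in\Tc$.
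\end{enumerate}
\end{lemma}

\section{Greedy KL projections and the stability constant}\label{sec:alg}

Fix batch sizes $1\le\tau_k\le n_k$ and let $b_\tau=\sum_k\lceil n_k/\tau_k\rceil$. Batch Greenkhorn starts from $\pi^0=\xi\odot\bigotimes_k\as_k$ and proceeds as follows.
\begin{equation}\label{eq:alg}
\begin{array}{l}
\text{for } t=0,1,\dots\\
\left\lfloor
\begin{array}{l}
\rs^t=\M(\pi^t),\\[.5ex]
\text{choose } (k_t,L_t) \text{ maximizing } \sum_{i\in L}\KL(a_{k,i},r^t_{k,i})\\
\qquad\text{over } k\in[m]\text{ and sets } L\subset[n_k]\text{ of size }\tau_k,\\[.5ex]
\pi^{t+1}_j=\pi^t_j\,a_{k_t,j_{k_t}}/r^t_{k_t,j_{k_t}}\ \text{ if } j_{k_t}\in L_t,\quad \pi^{t+1}_j=\pi^t_j\ \text{ otherwise}.
\end{array}\right.
\end{array}
\end{equation}
Ties are broken arbitrarily. Allowing sets of size at most $\tau_k$, as in \cite{KSP}, produces the same iterates. Full batches $\tau_k=n_k$ give greedy MultiSinkhorn, which for $m=2$ is Sinkhorn's algorithm. The choice $m=2$, $\tau_1=\tau_2=1$ gives Greenkhorn. We measure the error by
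\begin{equation*}
\delta_t=\KL(\pi^\star,\pi^t)\quad\text{and}\quad d_t=\max_{k\in[m]}\norm{\as_k-\M_k(\pi^t)}_1\le\norm{\pi^t-\pi^\star}_1 .
\end{equation*}

The \emph{stability constant} $\kappa(\as)$ is the smallest $\kappa\ge1$ such that
\begin{equation}\label{eq:kappa}
(\forall\,\rs\in\Ac)\qquad \KL(\pi[\as],\pi[\rs])\le\kappa\,\KL(\as,\rs).
\end{equation}
It depends on $\Cs$ and $\eta$ but not on the algorithm. Since \eqref{eq:kappa} is required for all $\rs$, no bound on the dual iterates will be needed. The next proposition is proved in Appendix~\ref{app:basic}.

\begin{proposition}\label{prop:red}
The iterates \eqref{eq:alg} satisfy $\delta_0\le\norm{\Cs}_\infty/\eta$ and
\begin{equation}\label{eq:descent}
(\forall\,t\in\N)\qquad \delta_t-\delta_{t+1}\ \ge\ \frac{\KL(\as,\M(\pi^t))}{b_\tau}\ \ge\ \frac{\delta_t}{b_\tau\,\kappa(\as)} .
\end{equation}
For $t\ge1$ one may replace $b_\tau$ by $b_\tau-1$ in \eqref{eq:descent}.
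\end{proposition}

We describe noisy marginals by a bounded density model, in the spirit of \cite{BV}.

\begin{definition}\label{def:smooth}
For $\theta\in\R^N$ define $\as(\theta)\in\Ac$ by $a_{k,i}(\theta)=e^{\theta_{k,i}}/\sum_le^{\theta_{k,l}}$. Let $\sigma>0$. Random marginals are \emph{$\sigma$-smooth} if they are of the form $\as(\theta)$, where the $\theta_x$ are independent and each has a unimodal density bounded by $1/\sigma$. Here unimodal means that all superlevel sets are intervals.
\end{definition}

\begin{remark}\label{rem:examples}
Take arbitrary marginals in $\Ac$, possibly chosen by an adversary who knows $\Cs$ and $\eta$. Multiply each entry by $e^{\zeta_x}$, with the $\zeta_x$ independent and uniform on an interval of length $\sigma$, and normalize each block. The result is $\sigma$-smooth. Gaussian $\zeta_x$ of standard deviation $s$ give $\sigma=s\sqrt{2\pi}$. The uniform distribution on $\Ac$ is $\sigma$-smooth with $\sigma=e$. Indeed, it is obtained by normalizing independent standard exponential variables, whose logarithms have density $\exp(\theta-e^\theta)\le1/e$.
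\end{remark}

\section{Convergence theory under perturbed marginals}\label{sec:conv}

We begin with the results that hold for all $m$ and all batch sizes. In probabilistic statements, $\Cs$ and $\eta$ are fixed before the marginals are drawn. The proofs are in Appendix~\ref{app:conv}.

\begin{theorem}\label{thm:main}
For every $m\ge2$, $\Cs\ge0$, $\eta>0$, $\as\in\Ac$ and all batch sizes, the iterates \eqref{eq:alg} satisfy
\begin{equation}\label{eq:rate}
(\forall\,t\in\N)\qquad\KL(\pi^\star,\pi^t)\le\Big(1-\frac{1}{b_\tau\,\kappa(\as)}\Big)^t\,\KL(\pi^\star,\pi^0),
\end{equation}
and $b_\tau$ may be replaced by $b_\tau-1$ in all of the $t$ factors but the first. Moreover:
\begin{enumerate}[label={\rm(\roman*)}]
\item\label{main1} $\kappa(\as)\le e^{\omega}$ for every $\as\in\Ac$.
\item\label{main2} If $\as$ is $\sigma$-smooth and $p\in(0,1)$, then with probability at least $1-p$,
\begin{equation}\label{eq:poly}
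\kappa(\as)\le14+8\omega+\frac{12\,N\omega}{\sigma p}.
\end{equation}
\end{enumerate}
\end{theorem}

For example, by Remark~\ref{rem:examples}, whatever the cost is, $\kappa(\as)\le14+8\omega+5N\omega/p$ outside a fraction $p$ of the volume of $\Ac$. The bound \eqref{eq:poly} does not involve the smallest entry of the marginals. It depends on $m$ only through $N=\sum_kn_k$, although the tensor has $\prod_kn_k$ entries.

The idea of the proof is to slide the graphs of the functions $\mu\KL(\cdot,\as')$, $\as'\in\Ac$, down onto the graph of $F$. At a contact point, $\kappa=O(1+\omega+\mu)$. In logarithmic coordinates, the map that sends a contact point to the center $\as'$ moves each coordinate by at most $\omega/\mu$ and does not increase volume. Every center has a contact point, so the contact points fill most of any box whose sides are much longer than $N\omega/\mu$.

\begin{theorem}\label{thm:iter}
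Let $\varepsilon\in(0,1]$ and $\ell_\varepsilon=\log\big(1+4\norm{\Cs}_\infty/(\eta\varepsilon^2)\big)$. The first index $t_\varepsilon$ at which $\norm{\pi^t-\pi^\star}_1\le\varepsilon$, and hence $d_t\le\varepsilon$, satisfies $t_\varepsilon\le1+b_\tau\kappa(\as)\ell_\varepsilon$. If $\as$ is $\sigma$-smooth, then also
\begin{equation*}
\E[t_\varepsilon]\le1+b_\tau\Big(15+8\omega+\frac{12N\omega^2}{\sigma}\Big)\ell_\varepsilon .
\end{equation*}
\end{theorem}

The next theorem shows that the leading term of \eqref{eq:poly} is attained by the algorithm itself, up to a logarithm.

\begin{theorem}\label{thm:lower}
Let $n\ge2$, $\sigma\in(0,1]$, $p\in(0,1/72]$ and $\varepsilon_0=\sigma^2p^2/(25n^3)$. Let $m=2$ and $n_1=n_2=n+1$. There are a cost matrix with $\min\Cs=0$ and $\max\Cs=1$, and $\sigma$-smooth marginals, with the following property. Whenever $\omega=1/\eta\ge4\log(8/\varepsilon_0)$, with probability greater than $p$ the full batch iterates satisfy
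\begin{equation}\label{eq:lower}
d_t\ge\varepsilon_0\quad\text{for all }1\le t\le T+1,\qquad\text{where } T=\frac{n\,\omega}{120\,\sigma p}.
\end{equation}
On this event, any $K\ge1$ such that $\delta_t\le(1-1/K)^t\delta_0$ for all $t$ satisfies $K\ge T/(4\log(2/\varepsilon_0))$.
\end{theorem}

In this example the slow phase is transient. We now show that the eventual rate typically depends neither on $\Cs$ nor on $\eta$. Call $\as\in\Ac$ \emph{degenerate} if some $\pi\in\Pi(\as)$ is supported in the zero set of a nonconstant tensor $\oplus\us$. For $m=2$ this is the classical degeneracy of the transportation problem, namely that a nontrivial partial sum of $\as_1$ equals one of $\as_2$.

\begin{theorem}\label{thm:generic}
The degenerate marginals lie in finitely many hyperplane sections of $\Ac$, and so form a null set. If $\as$ is not degenerate, there is $\gamma>0$, depending only on $\as$, such that for all $\Cs\ge0$, $\eta>0$ and all batch sizes,
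\begin{equation}\label{eq:free}
(\forall\,t\in\N)\qquad\KL(\pi^\star,\pi^t)\le\exp\Big(\frac{\norm{\Cs}_\infty}{\eta}-\frac{\gamma^2\,t}{2b_\tau}\Big).
\end{equation}
Whenever \eqref{eq:free} holds, $t_\varepsilon\le1+2b_\tau\gamma^{-2}\big(\norm{\Cs}_\infty/\eta+2\log(2/\varepsilon)\big)$.
\end{theorem}

The constant in Theorem~\ref{thm:generic} comes from compactness and serves all costs at once. For two marginals and a fixed cost we can give a polynomial bound.

\begin{theorem}\label{thm:bi}
Let $m=2$, let $\as$ be $\sigma$-smooth, and let $a_{\min}=\min_xa_x$. For every $\Cs\ge0$, $\eta>0$ and $p\in(0,1)$, with probability at least $1-p$ the bound \eqref{eq:free} holds for all batch sizes with
\begin{equation*}
\gamma=\frac{\sigma\,p\,a_{\min}^2}{4(4+\sigma)N}.
\end{equation*}
\end{theorem}

\begin{remark}[Comparison of the rates]
The table lists the values of $K$ for which a contraction factor $1-1/((b_\tau-1)K)$ is obtained.
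\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Result & Setting & $K$\\
\hline
\cite[Thm.~4.1]{KSP} & all $m$, $\tau$ & $e^{2\norm{\Cs}_\infty/\eta+3M_1}$, $M_1$ not explicit\\
\cite[Thm.~4.4]{KSP} & $m=2$ & $e^{20\norm{\Cs}_\infty/\eta}$\\
\cite[Thm.~4.5]{KSP} & full batches & $e^{(12m-7)\norm{\Cs}_\infty/\eta}$\\
Theorem~\ref{thm:main}\ref{main1} & all $m$, $\tau$ & $e^{\omega}\le e^{\norm{\Cs}_\infty/\eta}$\\
Theorem~\ref{thm:main}\ref{main2} & all $m$, $\tau$; probability $1-p$ & $14+8\omega+12N\omega/(\sigma p)$\\
\hline
\end{tabular}
\end{center}
For Sinkhorn's algorithm with two marginals, the order $e^\omega$ is classical in Hilbert's projective metric \cite{FL}.
\end{remark}

\begin{remark}[An exceptional set is necessary]\label{rem:worst}
Let $m=n_1=n_2=2$, let both marginals be uniform, and let $\Cs_{il}=1$ for $i\ne l$ and $\Cs_{ii}=0$. For $\us_1=(1,-1)$ and $\us_2=(-1,1)$ one finds $\Var_{\pi^\star}(\oplus\us)=4/(1+e^\omega)$. Put $\ys=\us/2$. Taking multiples of $\us$ in \eqref{eq:hess} gives $Q_\as(\ys)\ge1+e^\omega$, while $\sum_xy_x^2/a_x=2$. Letting $\rs=\as+s\ys$ with $s\to0$ in \eqref{eq:kappa}, we get $\kappa(\as)\ge(1+e^\omega)/2$. So Theorem~\ref{thm:main}\ref{main1} is sharp up to a factor two, and \eqref{eq:poly} cannot hold for all marginals.
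\end{remark}

\begin{remark}[Comparison of the iteration complexities]
For $m=2$, equal dimensions and equal batch sizes, the sublinear analyses \cite{DGK,KSP,LYW} guarantee $d_t\le\varepsilon$ after a number of iterations of order at best $b_\tau\omega/\varepsilon$. For $\omega\ge1$ and $\sigma\le1$, Theorems~\ref{thm:main} and \ref{thm:iter} replace $1/\varepsilon$ by $N\ell_\varepsilon/(\sigma p)$. Up to the logarithm, this is smaller when $\varepsilon$ is below $\sigma p/N$. It also controls the distance to the optimal plan, and not only the marginal error. For coarser accuracies the sublinear bounds on $d_t$ remain better.
\end{remark}

\section{Conclusions, limitations and future work}\label{sec:con}

For every cost, the marginals at which batch Greenkhorn has an exponentially poor rate form a small set. After a random perturbation of the marginals, the inverse rate is linear in $\norm{\Cs}_\infty/\eta$, and this order cannot be lowered for a bound of the form \eqref{eq:rate}.

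The polynomial bounds concern the perturbed problem. They say nothing about one prescribed instance, such as exactly uniform marginals, for which we only have Theorem~\ref{thm:main}\ref{main1}. The lower bound is proved for $m=2$ and full batches, and we do not know whether the product $b_\tau N$ is needed for small batches. We have not optimized the exponents in Theorem~\ref{thm:bi}, and its last step uses paths in a bipartite graph. Whether a polynomial rate independent of $\eta$ holds for $m\ge3$ remains open.

\newpage
\appendix
\noindent{\bf\LARGE Appendices}

\medskip\noindent
Appendix~\ref{app:basic} proves the statements of Secs.~\ref{sec:rmot} and \ref{sec:alg}. Appendix~\ref{app:contact} contains the two lemmas on contact sets behind the main result. Appendix~\ref{app:conv} proves the theorems of Sec.~\ref{sec:conv}.

\section{The value function and the descent inequality}\label{app:basic}

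We use Pinsker's inequality in the form
\begin{equation}\label{eq:pinsker}
\norm{f-g}_1^2\le\big(\tfrac23\norm f_1+\tfrac43\norm g_1\big)\KL(f,g).
\end{equation}
It holds for positive $f,g$ of any mass, by $3(s-1)^2\le(2s+4)(s\log s-s+1)$ and the Cauchy--Schwarz inequality. We also set $h(s)=s-\log(1+s)\ge0$ for $s>-1$. Every scaling can be written as $\pi=s\,\pi[\rs]$ with $s>0$ and $\rs\in\Ac$, and then
\begin{equation}\label{eq:mass}
\begin{aligned}
\KL(\pi^\star,\pi)&=\KL(\pi^\star,\pi[\rs])+h(s-1),\\
\KL(\as,\M(\pi))&=\KL(\as,\rs)+m\,h(s-1).
\end{aligned}
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:F}]
\ref{F1}: The first equality holds because $D_\Ent=\KL$ on $\Ac$. By Fact~\ref{fact:exp},
\begin{equation*}
\KL(\pi[\rs],\pi[\as])=\Psi(\rs)-\scalarp{\vs(\as),\rs}+\Lambda(\vs(\as))=\Psi(\rs)-\Psi(\as)-\scalarp{\vs(\as),\rs-\as}.
\end{equation*}

\ref{F2}: Suppose that only the $k$-th blocks differ. Taking a marginal does not increase KL, so $\KL(\pi[\rs],\pi[\as])\ge\KL(\rs_k,\as_k)=\KL(\rs,\as)$. Now use \ref{F1}.

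\ref{F3}: Write $\vs=\vs(\rs)$ and $q_{j_{-k}}=\exp(\sum_{l\ne k}v_{l,j_l})$, and define
\begin{equation*}
w_{k,i}(\rs)=-\log\frac{\sum_{j_{-k}}\xi_{(j_{-k},i)}\,q_{j_{-k}}}{(\max\xi)\sum_{j_{-k}}q_{j_{-k}}}.
\end{equation*}
This is smooth in $\rs$. It lies in $[0,\omega]$ because $e^{-\omega}\le\xi_j/\max\xi\le1$. The identity $r_{k,i}=e^{v_{k,i}-\Lambda(\vs)}\sum_{j_{-k}}\xi_{(j_{-k},i)}q_{j_{-k}}$ shows that $\vs-\log\rs-\ws(\rs)$ is constant on each block. Hence $dF(\rs)[\ys]=\scalarp{\vs-\log\rs,\ys}=\scalarp{\ws(\rs),\ys}$ for $\ys\in\Tc$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:red}]
Let $\alpha=\bigotimes_k\as_k\in\Pi(\as)$. On $\Pi(\as)$ the functions $\KL(\cdot,\pi^0)$ and $\KL(\cdot,\xi)$ differ by a constant, so $\pi^\star$ minimizes both. Since $\xi\le1$,
\begin{equation*}
\delta_0\le\KL(\alpha,\xi\odot\alpha)=\sum_j\alpha_j(\Cs_j/\eta-1+\xi_j)\le\norm{\Cs}_\infty/\eta .
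\end{equation*}

The first inequality in \eqref{eq:descent} is obtained as in \cite{AWR,KSP}. Substituting the update \eqref{eq:alg} into $\delta_{t+1}$ and using $\M(\pi^\star)=\as$ gives
\begin{equation}\label{eq:pyth}
\delta_t-\delta_{t+1}=\sum_{i\in L_t}\KL(a_{k_t,i},r^t_{k_t,i}).
\end{equation}
Partition each $[n_k]$ into $\lceil n_k/\tau_k\rceil$ sets of size at most $\tau_k$. This splits $\KL(\as,\rs^t)$ into $b_\tau$ terms. By the greedy choice, none of them exceeds \eqref{eq:pyth}. If $t\ge1$, we can take $L_{t-1}$ as one of the sets in block $k_{t-1}$. Its term vanishes, and $b_\tau-1$ terms remain.

The second inequality follows from \eqref{eq:kappa} and \eqref{eq:mass}, because $\pi^t$ is a scaling and $\kappa(\as)\ge1$.
\end{proof}

\section{Entropic contact sets}\label{app:contact}

For $\mu>0$ define the \emph{contact set} and its preimage in logarithmic coordinates,
\begin{align*}
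\Gamma_\mu&=\{\as\in\Ac\,\vert\,D_F(\rs,\as)\le\mu\KL(\rs,\as)\text{ for all }\rs\in\Ac\},\\
\Theta_\mu&=\{\theta\in\R^N\,\vert\,\as(\theta)\in\Gamma_\mu\}.
\end{align*}
The set $\Theta_\mu$ is closed. The first lemma shows that it is large.

\begin{lemma}\label{lem:abp}
For every product $B=\prod_xI_x\subset\R^N$ of bounded intervals,
\begin{equation*}
\abs{\Theta_\mu\cap B}\ge\prod_x\big(\abs{I_x}-\omega/\mu\big)_+ .
\end{equation*}
\end{lemma}

\begin{proof}
Consider the smooth map $\Phi\colon\R^N\to\R^N$, $\Phi(\theta)=\theta-\ws(\as(\theta))/\mu$.

\emph{Step 1: every $\zeta\in\R^N$ equals $\Phi(\theta)$ for some $\theta\in\Theta_\mu\cap(\zeta+[0,\omega/\mu]^N)$.}
By Lemma~\ref{lem:F}\ref{F3}, $F$ is Lipschitz on $\Ac$, so it has a Lipschitz extension to the compact closure of $\Ac$. Let $\as$ maximize
\begin{equation*}
f(\rs)=F(\rs)-\mu\Ent(\rs)+\mu\scalarp{\zeta,\rs}
\end{equation*}
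over this closure. Suppose that $\as$ has a zero entry, and move a fraction $s$ of the way toward a point of $\Ac$. For small $s$ this increases $-\mu\Ent$ by at least a positive multiple of $s\log(1/s)$, and changes the other terms by $O(s)$. This contradicts maximality, so $\as\in\Ac$.

Therefore $df(\as)=0$ on $\Tc$, which means that $\ws(\as)-\mu\log\as+\mu\zeta$ is constant on each block. Thus $\theta=\zeta+\ws(\as)/\mu$ satisfies $\as(\theta)=\as$ and $\Phi(\theta)=\zeta$. Moreover, for all $\rs\in\Ac$,
\begin{equation*}
0\ge f(\rs)-f(\as)=D_f(\rs,\as)=D_F(\rs,\as)-\mu\KL(\rs,\as),
\end{equation*}
so $\theta\in\Theta_\mu$.

\emph{Step 2: $0\le\det d\Phi(\theta)\le1$ for $\theta\in\Theta_\mu$.}
Let $\as=\as(\theta)$. Give $\Tc$ the inner product $\scalarp{\ys,\ys'}_\as=\sum_xy_xy_x'/a_x$, which is the Hessian of $\Ent$ at $\as$. Choose an orthonormal basis $\ys^1,\dots,\ys^{N-m}$ in which each vector is supported in a single block. Let $Y$ be the $N\times(N-m)$ matrix with these columns.

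The Jacobian of $\theta\mapsto\as(\theta)$ is the block diagonal matrix $P$ with blocks $\mathrm{diag}(\as_k)-\as_k\as_k^\top$. For $\us\in\R^N$ and $\ys\in\Tc$ we have $P\us\in\Tc$ and $\scalarp{P\us,\ys}_\as=\scalarp{\us,\ys}$. Expanding $P\us$ in the basis gives $P=YY^\top$. Let $W=d\ws(\as)\colon\Tc\to\R^N$. By Sylvester's determinant identity,
\begin{equation*}
\det d\Phi(\theta)=\det\big(I_N-(WY)Y^\top/\mu\big)=\det\big(I_{N-m}-S/\mu\big),\qquad S=Y^\top(WY).
\end{equation*}
By Lemma~\ref{lem:F}\ref{F3}, $S_{ll'}=d^2F(\as)[\ys^l,\ys^{l'}]$, so $S$ is symmetric. Expanding the inequality that defines $\Gamma_\mu$ to second order at $\rs=\as$ gives $S\preceq\mu I$. Expanding Lemma~\ref{lem:F}\ref{F2} along $\ys^l$ gives $S_{ll}\ge0$. Hence $I-S/\mu$ is positive semidefinite with diagonal entries at most one. By Hadamard's inequality its determinant lies in $[0,1]$.

\emph{Step 3.}
By Step 1, $\Phi(\Theta_\mu\cap B)$ contains every $\zeta$ with $\zeta+[0,\omega/\mu]^N\subset B$. These $\zeta$ form a box of volume $\prod_x(\abs{I_x}-\omega/\mu)_+$. By the area formula and Step 2,
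\begin{equation*}
\abs{\Phi(\Theta_\mu\cap B)}\le\int_{\Theta_\mu\cap B}\abs{\det d\Phi(\theta)}\,d\theta\le\abs{\Theta_\mu\cap B}.\qedhere
\end{equation*}
\end{proof}

At a contact point we have $D_\Psi(\rs,\as)\le(1+\mu)\KL(\rs,\as)$ for all $\rs$. In \eqref{eq:kappa} both divergences have their arguments in the opposite order. The next lemma reverses the order without any loss that depends on the smallest entry of $\as$.

\begin{lemma}\label{lem:reverse}
If $\as\in\Gamma_\mu$, then $\kappa(\as)\le14+8\omega+12\mu$.
\end{lemma}

\begin{proof}
Fix $\rs\in\Ac$, and set $\delta=D_\Psi(\as,\rs)$ and $G=\KL(\as,\rs)=\sum_xa_x\,h(r_x/a_x-1)$.

\emph{Step 1: splitting $\rs-\as$.}
For all $s>-1$,
\begin{equation}\label{eq:h}
\min\{\abs s,\tfrac12\}^2\le3h(s)\qquad\text{and}\qquad(\abs s-\tfrac12)_+\le2h(s).
\end{equation}
Indeed, $h'(s)=s/(1+s)$ has the sign of $s$, and $\abs{h'(s)}\ge2\abs s/3$ on $[-\frac12,\frac12]$. This gives the first inequality. The second follows for $s\le-\frac12$ from $h'(s)\le-1$. For $s\ge\frac12$ it follows from the tangent line at $1$, which gives $h(s)\ge s/2+1/2-\log2\ge(s-\frac12)/2$.

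In block $k$, the positive and negative parts of $\rs_k-\as_k$ have equal mass. Truncate each entry $r_x-a_x$ to $[-a_x/2,a_x/2]$. This removes masses $\epsilon_k^+$ and $\epsilon_k^-$ from the two parts, and $\epsilon_k^++\epsilon_k^-\le2\KL(\as_k,\rs_k)$ by \eqref{eq:h}. Multiply the part that lost less by a factor in $[0,1]$, so that both parts have lost $\max\{\epsilon_k^+,\epsilon_k^-\}$. Call the resulting vector $\ys$, and let $\zs=\rs-\as-\ys$. Then $\ys,\zs\in\Tc$, each $y_x$ lies between $0$ and $r_x-a_x$, and by \eqref{eq:h},
\begin{equation}\label{eq:split}
\abs{y_x}\le\frac{a_x}2,\qquad\sum_x\frac{y_x^2}{a_x}\le3G,\qquad\norm\zs_1\le4G .
\end{equation}

\emph{Step 2: removing $\zs$.}
Let $\us=\ws(\rs)-\ws(\as)+\log(\rs/\as)$, which represents $d\Psi(\rs)-d\Psi(\as)$ on $\Tc$. We have $\delta=G+D_F(\as,\rs)$, and
\begin{align*}
D_F(\as,\rs)={}&\big[F(\as+\ys)-F(\rs)+\scalarp{\ws(\rs),\zs}\big]\\
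&-D_F(\as+\ys,\as)+\scalarp{\ws(\rs)-\ws(\as),\ys}.
\end{align*}
The bracket equals $\int_0^1\scalarp{\ws(\rs)-\ws(\as+\ys+s\zs),\zs}\,ds$, which is at most $\omega\norm\zs_1\le4\omega G$. By Lemma~\ref{lem:F}\ref{F1},
\begin{equation*}
-D_F(\as+\ys,\as)\le\KL(\as+\ys,\as)\le\scalarp{\log(1+\ys/\as),\ys}\le\scalarp{\log(\rs/\as),\ys}.
\end{equation*}
The second inequality holds because its right side is $\KL(\as+\ys,\as)+\KL(\as,\as+\ys)$. The third holds because $y_x$ lies between $0$ and $r_x-a_x$. Altogether,
\begin{equation}\label{eq:step2}
\delta\le(1+4\omega)G+\scalarp{\us,\ys}.
\end{equation}

\emph{Step 3: using the contact inequality.}
Let $0<s<2$. Then $\as+s\ys\in\Ac$ by \eqref{eq:split}, and the three-point identity for Bregman divergences gives
\begin{equation*}
0\le D_\Psi(\as+s\ys,\rs)=D_\Psi(\as+s\ys,\as)+\delta-s\scalarp{\us,\ys}.
\end{equation*}
Since $\as\in\Gamma_\mu$ and KL is at most the $\chi^2$ divergence,
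\begin{equation*}
D_\Psi(\as+s\ys,\as)\le(1+\mu)\KL(\as+s\ys,\as)\le(1+\mu)s^2\sum_x\frac{y_x^2}{a_x}\le3(1+\mu)s^2G .
\end{equation*}
Letting $s\uparrow2$ yields $2\scalarp{\us,\ys}\le\delta+12(1+\mu)G$. Inserting this into \eqref{eq:step2}, we get $2\delta\le(2+8\omega)G+\delta+12(1+\mu)G$. Hence $\delta\le(14+8\omega+12\mu)G$.
\end{proof}

\section{Proofs of the convergence results}\label{app:conv}

We first record how to pass from boxes to $\sigma$-smooth distributions. Let $\rho_x$ be the density of $\theta_x$ in Definition~\ref{def:smooth}. For $s>0$ the set $I_x(s)=\{\rho_x>s\}$ is a bounded interval, and $\rho_x=\int_0^{1/\sigma}\mathbf 1_{I_x(s)}\,ds$. By Tonelli's theorem, for every Borel set $E\subset\R^N$,
\begin{equation}\label{eq:layer}
\Prob(\theta\in E)=\int_{(0,1/\sigma]^N}\Big\lvert E\cap\prod_xI_x(s_x)\Big\rvert\,ds,\qquad\int_0^{1/\sigma}\abs{I_x(s)}\,ds=1 .
\end{equation}
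The sublevel sets of $\kappa$ are closed in $\Ac$, so $\kappa$ is measurable.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Inequality \eqref{eq:rate} and its version with $b_\tau-1$ follow from Proposition~\ref{prop:red}.

\ref{main1}: Let $\rs\in\Ac$ and $\pi=\pi[\rs]$. Let $q$ be the product probability proportional to $\exp(\oplus\vs(\rs))$. For some $\beta>0$ we have $e^{-\omega}\beta q\le\pi\le\beta q$. We follow the Holley--Stroock argument. A variance is the minimum over constants of the mean squared deviation, and the indices $j_1,\dots,j_m$ are independent under $q$. Hence, for every $\us\in\R^N$,
\begin{equation*}
\Var_\pi(\oplus\us)\ge e^{-\omega}\beta\Var_q(\oplus\us)=e^{-\omega}\sum_k\beta\Var_q(u_{k,j_k})\ge e^{-\omega}\sum_k\Var_{\rs_k}(\us_k).
\end{equation*}
For $\ys\in\Tc$, centering the blocks of $\us$ does not change $\scalarp{\us,\ys}$. Young's inequality therefore gives
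\begin{equation*}
2\scalarp{\us,\ys}\le e^{-\omega}\sum_k\Var_{\rs_k}(\us_k)+e^\omega\sum_xy_x^2/r_x .
\end{equation*}
By \eqref{eq:hess}, $Q_\rs(\ys)\le e^\omega\sum_xy_x^2/r_x$. So $e^\omega\Ent-\Psi$ is convex on $\Ac$, which gives $D_\Psi(\as,\rs)\le e^\omega\KL(\as,\rs)$ for all $\as,\rs\in\Ac$.

\ref{main2}: If $\omega=0$, the claim follows from \ref{main1}. Otherwise let $\mu=N\omega/(\sigma p)$. By \eqref{eq:layer} and Lemma~\ref{lem:abp},
\begin{equation*}
\Prob(\as\in\Gamma_\mu)\ge\prod_x\int_0^{1/\sigma}\Big(\abs{I_x(s)}-\frac\omega\mu\Big)_+ds\ge\Big(1-\frac{\omega}{\sigma\mu}\Big)^N=\Big(1-\frac pN\Big)^N\ge1-p .
\end{equation*}
On this event Lemma~\ref{lem:reverse} gives \eqref{eq:poly}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iter}]
Let $s=\norm{\pi^t-\pi^\star}_1$. Since $\norm{\pi^t}_1\le1+s$, inequality \eqref{eq:pinsker} gives $\delta_t\ge s^2/(2+4s/3)$. The right side is increasing in $s$ and exceeds $\varepsilon^2/4$ at $s=\varepsilon$. Thus
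\begin{equation}\label{eq:stop}
\delta_t\le\varepsilon^2/4\quad\Longrightarrow\quad\norm{\pi^t-\pi^\star}_1\le\varepsilon .
\end{equation}
By \eqref{eq:rate} and $\delta_0\le\norm{\Cs}_\infty/\eta$, this applies as soon as $t\ge b_\tau\kappa(\as)\ell_\varepsilon$.

By Theorem~\ref{thm:main}, the $(1-p)$-quantile of $\kappa(\as)$ is at most $e^\omega$ and at most the right side of \eqref{eq:poly}. Integrating over $p$,
\begin{equation*}
\E[\kappa(\as)]\le\int_0^{e^{-\omega}}e^\omega\,dp+\int_{e^{-\omega}}^1\Big(14+8\omega+\frac{12N\omega}{\sigma p}\Big)dp\le15+8\omega+\frac{12N\omega^2}\sigma .\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: the instance.}
Index rows and columns by $\{0,\dots,n\}$, and let $\Cs$ be the metric of a star with center $0$. That is, $\Cs$ vanishes on the diagonal, $\Cs_{i0}=\Cs_{0i}=1/2$ for $i\ge1$, and $\Cs_{il}=1$ for distinct $i,l\ge1$. Set
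\begin{equation*}
\Delta=\frac{6\sigma p}{n}\le\frac\sigma{12},\qquad\beta=\frac{\Delta}{100n},\qquad\text{so that}\quad\varepsilon_0=\frac{\Delta\beta}9,\quad T=\frac\omega{20\Delta}.
\end{equation*}
Let the $\zeta_{k,i}$ be independent and uniform on $[0,\sigma]$. Put $\theta_{k,0}=\zeta_{k,0}$, and $\theta_{k,i}=\log\beta+\zeta_{k,i}$ for $i\ge1$. Then $\as=\as(\theta)$ is $\sigma$-smooth. For $i\ge1$ we have $a_{k,i}/a_{k,0}\in[\beta/e,e\beta]$. Also, the unnormalized weights of the two marginals agree up to a factor $e$. Hence, for all $k$ and $i$,
\begin{equation}\label{eq:lb1}
1-a_{k,0}\le\Delta/32,\qquad a_{k,i}\ge\beta/3,\qquad e^{-2}\le a_{1,i}/a_{2,i}\le e^2 .
\end{equation}

\emph{Step 2: a nearly balanced index.}
The variables $X_i=\zeta_{1,i}-\zeta_{2,i}$ are independent with density $(\sigma-\abs s)_+/\sigma^2$. The event $\abs{X_0}\le\sigma/4$ has probability $7/16$. Given such a value of $X_0$, the interval $X_0+[2\Delta,3\Delta]$ lies in $[-\sigma/2,\sigma/2]$. So each $X_i$, $i\ge1$, falls into it independently with probability at least $\Delta/(2\sigma)=3p/n$. Therefore some $i\ge1$ has $X_i-X_0\in[2\Delta,3\Delta]$ with probability at least $\frac7{16}(1-e^{-3p})>p$.

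We work on this event and fix such an $i$. We have $\log(a_{1,i}/a_{2,i})=X_i-X_0+\log(a_{1,0}/a_{2,0})$. By \eqref{eq:lb1}, the last term is at most $\Delta$ in absolute value. Thus
\begin{equation}\label{eq:lb2}
\Delta\le\abs{\log(a_{1,i}/a_{2,i})}\le4\Delta,\qquad\abs{a_{1,i}-a_{2,i}}\ge\Delta\beta/3=3\varepsilon_0 .
\end{equation}

\emph{Step 3: the center moves slowly.}
With full batches, the algorithm alternates between normalizing all rows and all columns. So for $t\ge1$, $\pi^t$ has mass one and one exact marginal. The cost and the estimates \eqref{eq:lb1}, \eqref{eq:lb2} are symmetric in the two marginals, so we may assume that rows come first. For $l\ne l'$,
\begin{equation}\label{eq:lb3}
\pi^1_{ll'}=\frac{a_{1,l}\,a_{2,l'}\,\xi_{ll'}}{\sum_{l''}a_{2,l''}\,\xi_{ll''}}\le\frac{a_{1,l}}{a_{2,l}}\,a_{2,l'}\,e^{-\omega/2}\le8\,a_{2,l'}\,e^{-\omega/2}.
\end{equation}
Since $e^{-\omega/2}\le\varepsilon_0^2/64$, the off-diagonal mass of $\pi^1$ is at most $(n+1)\varepsilon_0^2/8\le\varepsilon_0\le\beta/6$. So the $l$-th column sum of $\pi^1$ lies in $[a_{1,l}/2,3a_{1,l}/2]$. By \eqref{eq:lb1}, it is within a factor $15$ of its target $a_{2,l}$.

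Suppose that one marginal is exact and the other is within a factor $15$ of its target. Then the next step multiplies each entry by a number in $[1/15,15]$, and the same property holds with the two marginals exchanged. So the property holds for all $t\ge1$. Adding up the rows and columns of index at least $1$, we get
\begin{equation*}
1-\pi^t_{00}\le(1+15)\Delta/32=\Delta/2\qquad(t\ge1).
\end{equation*}
The sums of row $0$ and column $0$, and their targets, therefore lie in $[1-\Delta/2,1]$. From $t=1$ on, this row and this column are only multiplied by factors of at most $e^\Delta$.

\emph{Step 4: the index $i$ moves slowly.}
Let $M_t=\max\{\pi^t_{i0},\pi^t_{0i}\}$. For $l\ne i$ we have $\Cs_{il}+\Cs_{00}=\Cs_{i0}+\Cs_{0l}$, so every scaling satisfies $\pi_{il}\pi_{00}=\pi_{i0}\pi_{0l}$. Hence, for $t\ge1$, the off-diagonal mass of row $i$ is at most $\pi^t_{i0}/\pi^t_{00}\le2M_t$. The same bound holds for column $i$. Consequently $\abs{r^t_{1,i}-r^t_{2,i}}\le2M_t$.

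Suppose that $t\ge1$ and $M_t\le\varepsilon_0$. Let $k$ be the exact marginal of $\pi^t$ and $k'$ the other one. Then
\begin{equation*}
\abs{r^t_{k',i}-a_{k,i}}\le2\varepsilon_0\le\tfrac23\Delta\,a_{k,i}.
\end{equation*}
Together with \eqref{eq:lb2}, this gives
\begin{equation*}
d_t\ge\abs{r^t_{k',i}-a_{k',i}}\ge\varepsilon_0\qquad\text{and}\qquad a_{k',i}/r^t_{k',i}\le e^{5\Delta}.
\end{equation*}
By the second bound and Step 3, $M_{t+1}\le e^{5\Delta}M_t$. By \eqref{eq:lb3}, $M_1\le8e^{-\omega/2}$. Induction now shows that for $1\le t\le T+1$,
\begin{equation*}
M_t\le8e^{-\omega/2+5\Delta(t-1)}\le8e^{-\omega/4}\le\varepsilon_0 ,
\end{equation*}
and \eqref{eq:lower} follows.

\emph{Step 5: the rate.}
By \eqref{eq:pyth} and \eqref{eq:pinsker}, $\delta_t-\delta_{t+1}\ge d_t^2/2$ for $t\ge1$. Let $t_0=\lceil T/2\rceil$. The interval $[t_0,T+1]$ contains at least $T/2$ integers, and $T\ge\omega\ge\delta_0$. Hence $\delta_{t_0}\ge T\varepsilon_0^2/4\ge\delta_0\varepsilon_0^2/4$, and in particular $\delta_0>0$. If $\delta_{t_0}\le(1-1/K)^{t_0}\delta_0$, then $e^{-T/(2K)}\ge\varepsilon_0^2/4$. This is the stated bound on $K$.
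\end{proof}

The last two theorems rest on a second quantity. For a probability tensor $\pi$, let
\begin{equation*}
\gamma(\pi)=\inf\Big\{\sum_j\pi_j\abs{U_j}\ \Big\vert\ U=\oplus\us,\ \us\in\R^N,\ \osc(U)=1\Big\}\in[0,1].
\end{equation*}

\begin{lemma}\label{lem:gamma}
Inequality \eqref{eq:free} holds whenever $0<\gamma\le\gamma(\pi^\star)$.
\end{lemma}

\begin{proof}
Let $f(s)=2\gamma^2s/(4+s)$. We first show that every scaling $\pi$ satisfies
\begin{equation}\label{eq:loj}
\KL(\as,\M(\pi))\ge f\big(\KL(\pi^\star,\pi)\big).
\end{equation}
The function $f$ is $1$-Lipschitz on $[0,\infty)$. By \eqref{eq:mass}, it is therefore enough to treat $\pi=\pi[\rs]$ with $\rs\in\Ac$.

Write $\pi=\pi^\star\odot e^U$ with $U=\oplus\us$. Set $\delta=\KL(\pi^\star,\pi)$, $G=\KL(\as,\rs)$ and $A=\sum_j\pi^\star_j\abs{U_j}$, so that $A\ge\gamma\osc(U)$. For $s\in\R$,
\begin{equation*}
e^s-1-s\ge e^{-\abs s}-1+\abs s\ge\frac{s^2}{2+\abs s},
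\end{equation*}
where the last step is the inequality $e^{-\abs s}\ge(2-\abs s)/(2+\abs s)$. The function $s^2/(2+s)$ is convex on $[0,\infty)$, so Jensen's inequality gives
\begin{equation*}
\delta=\sum_j\pi_j^\star(e^{U_j}-1-U_j)\ge\frac{A^2}{2+A}.
\end{equation*}
Hence $A^2\le2\delta+A\delta\le2\delta+(A^2+\delta^2)/2$, that is, $A^2\le\delta(4+\delta)$. On the other hand, by \eqref{eq:pinsker},
\begin{align*}
\delta\le\delta+\KL(\pi,\pi^\star)&=\sum_k\scalarp{\rs_k-\as_k,\us_k}\\
&\le\frac12\sum_k\norm{\rs_k-\as_k}_1\osc(\us_k)\le\sqrt{G/2}\,\osc(U).
\end{align*}
Thus $2\gamma^2\delta^2\le GA^2\le G\delta(4+\delta)$, which proves \eqref{eq:loj}.

By \eqref{eq:descent} and \eqref{eq:loj}, $\delta_t-\delta_{t+1}\ge f(\delta_t)/b_\tau$. The function $\varphi(s)=s+4\log s$ is concave, and $\varphi'f=2\gamma^2$. As long as $\delta_{t+1}>0$, we therefore have
\begin{equation*}
\varphi(\delta_t)-\varphi(\delta_{t+1})\ge\varphi'(\delta_t)(\delta_t-\delta_{t+1})\ge2\gamma^2/b_\tau .
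\end{equation*}
Summing over $t$ gives $\delta_t\le\delta_0\exp(\delta_0/4-\gamma^2t/(2b_\tau))$, which is also true when $\delta_t=0$. Finally, $\delta_0e^{\delta_0/4}\le e^{\delta_0}\le e^{\norm{\Cs}_\infty/\eta}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
Finitely many sets $Z\subset\Jc$ occur as the zero set of a nonconstant tensor $\oplus\us$. For each of them, fix one such vector $\us^Z$. If $\pi\in\Pi(\as)$ is supported in $Z$, then $\scalarp{\us^Z,\as}=\scalarp{\oplus\us^Z,\pi}=0$. The affine function $\scalarp{\us^Z,\cdot}$ is not constant on $\Ac$. This proves the first claim.

Let $\as$ be nondegenerate, and set $\gamma=\inf_{\pi\in\Pi(\as)}\gamma(\pi)$. If $\osc(U)=1$ and $\norm U_\infty>2$, then $\abs{U_j}>1$ for all $j$. So $\gamma$ is the minimum of $\sum_j\pi_j\abs{U_j}$ over a compact set of pairs $(\pi,U)$, and it is positive by nondegeneracy. Since $\pi^\star\in\Pi(\as)$ for all $\Cs$ and $\eta$, Lemma~\ref{lem:gamma} gives \eqref{eq:free}. The bound on $t_\varepsilon$ follows from \eqref{eq:stop}.
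\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bi}]
Let $\lambda=\sigma p/(2(4+\sigma)N)\le1/2$. For $\as=\as(\theta)$ write $\pi=\pi[\as]$, $\alpha=\bigotimes_k\as_k$ and $\varrho=\pi/\alpha$. Call $\Hc=\{j\in\Jc\,\vert\,\varrho_j>\lambda\}$ the set of \emph{heavy} entries. Let $E$ be the set of those $\theta$ for which some nonconstant $\oplus\us$ vanishes on $\Hc$. It is a finite union of closed sets. We show that $\Prob(\theta\in E)\le p$ by integrating the divergence of a bounded vector field.

\emph{Step 1: the vector field.}
Let $\chi(s)=\lambda s/(\lambda+s)$ for $s\ge0$. Then $0\le\chi\le\lambda$ and $0\le s\chi'(s)\le\lambda/4$. Also $\chi'\ge1/4$ on $[0,\lambda]$. Define a smooth field on $\R^N$ by
\begin{equation*}
V_{k,i}(\theta)=\sum_{j\,:\,j_k=i}\chi(\varrho_j)\prod_{l\ne k}a_{l,j_l}\ \in[0,\lambda].
\end{equation*}
The product does not depend on the $k$-th block of $\theta$. If $j_k=i$, then $\partial\as_k/\partial\theta_{k,i}$ is $a_{k,i}$ times the $k$-th block of $\es_j-\as$. Regarding $\varrho_j$ as a function on $\Ac$ and summing over $(k,i)$, we obtain
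\begin{equation*}
\dive V=\sum_j\alpha_j\chi'(\varrho_j)\,d\varrho_j[\es_j-\as]=\sum_j\pi_j\chi'(\varrho_j)\,d(\log\varrho_j)[\es_j-\as].
\end{equation*}
By Fact~\ref{fact:exp}, $\log\pi_j=\log\xi_j+\scalarp{\vs(\as),\es_j}-\Lambda(\vs(\as))$. Therefore $d(\log\pi_j)[\ys]=d^2\Psi(\as)[\ys,\es_j-\as]$, and
\begin{equation*}
d(\log\varrho_j)[\es_j-\as]=Q_\as(\es_j-\as)-\sum_k\frac{1-a_{k,j_k}}{a_{k,j_k}} .
\end{equation*}
We have $\pi_j\chi'(\varrho_j)\le\lambda\alpha_j/4$ and $\sum_j\alpha_j/a_{k,j_k}=n_k$. Hence
\begin{equation}\label{eq:div}
\dive V\ge\frac14\sum_{j\notin\Hc}\pi_jQ_\as(\es_j-\as)-\frac{N\lambda}4 .
\end{equation}

\emph{Step 2: on $E$, the sum in \eqref{eq:div} is at least $1/2$.}
Let $U=\oplus\us$ be nonconstant and zero on $\Hc$. Set
\begin{equation*}
\bar U=\sum_j\pi_jU_j=\scalarp{\us,\as},\qquad\beta=\sum_{j\notin\Hc}\pi_j\le\lambda,\qquad S=\sum_{j\notin\Hc}\pi_j(U_j-\bar U)^2 .
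\end{equation*}
Since $\sum_{j\notin\Hc}\pi_j(U_j-\bar U)=(1-\beta)\bar U$, the Cauchy--Schwarz inequality gives $(1-\beta)^2\bar U^2\le\beta S$. Thus
\begin{equation*}
0<\Var_\pi(U)=S+(1-\beta)\bar U^2\le\frac S{1-\beta}\le2S .
\end{equation*}
Taking multiples of $\us$ in \eqref{eq:hess} gives $Q_\as(\es_j-\as)\ge(U_j-\bar U)^2/\Var_\pi(U)$. So the sum in \eqref{eq:div} is at least $S/\Var_\pi(U)\ge1/2$. Outside $E$ it is nonnegative. Hence $\mathbf 1_E\le8\dive V+2N\lambda$ on $\R^N$.

\emph{Step 3: integration.}
Let $B=\prod_xI_x$ be a bounded box. Integrating $\partial V_x/\partial\theta_x$ first in $\theta_x$, and using $0\le V_x\le\lambda$, we get
\begin{equation*}
\abs{E\cap B}\le8\lambda\sum_x\prod_{x'\ne x}\abs{I_{x'}}+2N\lambda\prod_x\abs{I_x}.
\end{equation*}
By \eqref{eq:layer}, $\Prob(\theta\in E)\le8N\lambda/\sigma+2N\lambda=p$.

\emph{Step 4: bounding $\gamma(\pi^\star)$.}
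Let $\theta\notin E$. Consider the bipartite graph on the rows and columns whose edges are the heavy entries. Suppose that it is disconnected, and take a component with row set $I$ and column set $J$. With $\us_1=\mathbf 1_I$ and $\us_2=-\mathbf 1_J$, the tensor $\oplus\us$ vanishes on $\Hc$. It is not constant: otherwise the component would consist of all rows and no column, or the reverse, which is impossible for $n_1,n_2\ge2$. This contradicts $\theta\notin E$, so the graph is connected.

Now let $U=\oplus\us$ with $\osc(U)=1$. Define $g$ on the vertices by $g=\us_1$ on rows and $g=-\us_2$ on columns. Since $\osc(\us_1)+\osc(\us_2)=1$, we have $\osc(g)\ge1/2$. Across an edge $j$, the function $g$ changes by $\abs{U_j}$ in absolute value. Following a simple path from a minimizer of $g$ to a maximizer, we obtain $\sum_{j\in\Hc}\abs{U_j}\ge1/2$. Heavy entries satisfy $\pi_j>\lambda a_{\min}^2$, so
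\begin{equation*}
\gamma(\pi^\star)\ge\frac{\lambda a_{\min}^2}2=\frac{\sigma\,p\,a_{\min}^2}{4(4+\sigma)N}.
\end{equation*}
Lemma~\ref{lem:gamma} completes the proof.
\end{proof}

\end{document}
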